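# Distributed Voting Line-Search Algorithms and the Optimal Round Complexity of the Scalar Resource Allocation Problem

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the resource allocation problem (RAP) with scalar decisions, one balance constraint, a feasible starting point, and $l$-smooth, $\mu$-strongly convex costs, where $\mu=0$ is allowed. The network is fixed, undirected and connected, and its Laplacian has condition number at most $\chi$. Let $\kappa=l/\mu\ge3$ and $\kappa_\varepsilon=\min\{\kappa,1/\varepsilon\}$. The inertial algorithms of Zhao, Liao and He reach relative accuracy $\varepsilon$ in $O(\chi\sqrt\kappa\ln\frac1\varepsilon)$ or $O(\chi/\sqrt\varepsilon)$ rounds. The best size-independent bounds known to us replace $\chi$ by $\sqrt\chi$. We give a deterministic algorithm that keeps the allocation feasible, uses one gradient per agent and one real number per message in each round, and needs $O(\sqrt\chi\ln\kappa_\varepsilon\ln\frac1\varepsilon)$ rounds for any number of agents. With longer messages and $Q\ge1$ gradients per round, it needs**

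$$O\left(\sqrt\chi\left(1+\frac{\ln\kappa_\varepsilon}{\ln(Q\chi\ln\kappa_\varepsilon)}\right)\ln\frac1\varepsilon\right)$$

**rounds. For $\chi\ge64$ and $\varepsilon\le10^{-4}$, we prove that this order is optimal in the worst case over graphs, even among randomized algorithms with unlimited messages.**

***Index Terms*—Resource allocation, distributed line search, round complexity, lower bound, feasible iterates.**

## I. Introduction

In the resource allocation problem (RAP), networked agents divide a fixed amount of one resource so as to minimize the sum of their private costs. Economic dispatch is the standard example. Three quantities govern the speed of a distributed method: the accuracy $\varepsilon$, the condition number $\kappa$ of the costs, and the condition number $\chi$ of the graph Laplacian. This article determines the best possible dependence on all three.

### A. Literature Review

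*Gradient-type algorithms:* Linear rates for strongly convex costs and sublinear rates for convex costs were proved in [2], [3]. Zhao, Liao and He [1] parametrized the feasible set by the Laplacian and applied inertial methods. For convex costs they obtained the rate $O(1/k^2)$ [1, Theorem 2]. For strongly convex costs they obtained a contraction factor of about $1-(2-\sqrt2)/(\chi\sqrt\kappa)$ [1, Theorem 4].

Scaman et al. [4] showed that $\sqrt{\chi\kappa}\ln\frac1\varepsilon$ is the optimal communication complexity of high-dimensional consensus optimization. Yarmoshik et al. [5] proved the corresponding upper and lower bounds for coupled constraints, which include RAP. For smooth convex costs, the recent bounds in [6], [7] grow as $\varepsilon^{-1/2}$, with and without a logarithmic factor, respectively.

*Search-type algorithms:* Centralized separable allocation can be solved with logarithmic dependence on the accuracy [8]. Xing et al. [9] combined bisection on the price with consensus iterations. Such a bisection needs a decision common to all agents at each step. Spreading a decision takes as many rounds as the diameter, which is not bounded in terms of $\chi$. In distributed selection, testing many pivots at once saves a logarithmic factor [10]. We use this idea, together with Chebyshev mixing [4] and the idea of mixing accurately enough to follow a centralized method [11].

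*Lower bounds:* Hiding a minimizer in nested intervals is classical [12], and splitting a hard instance between distant agents goes back to [13], [4]. Kovalev et al. [14] and Yarmoshik and Klimenko [15] gained a logarithmic factor in consensus lower bounds from graphs whose distances exceed the spectral scale by a logarithm. Our graph plays the same role as theirs.

### B. Motivations

The bound $\sqrt{\chi\kappa}\ln\frac1\varepsilon$ may appear final. However, the lower bound in [5] allows vector decisions of arbitrary dimension and covers only linear-span methods. In [1] the decisions are scalars, so the dual problem has one variable. This raises two questions. Can that structure be exploited by local averaging alone, at a cost independent of the network size? If so, what is the best rate?

### C. Statement of Contributions

We keep the problem, the assumptions and the feasibility guarantee of [1]. For $\kappa_\varepsilon=\min\{\kappa,1/\varepsilon\}$ and $Q$ gradient evaluations per agent and round, put

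$$\mathcal K=\sqrt\chi\left(1+\frac{\ln\kappa_\varepsilon}{\ln(Q\chi\ln\kappa_\varepsilon)}\right)\ln\frac1\varepsilon. \tag{1}$$

Our results are as follows (see Table I).

- For smooth strongly convex costs, a distributed voting line-search algorithm (DVLA) replaces $\sqrt\kappa$ by $\ln\kappa$ with one-number messages. With longer messages it gains a further logarithmic factor (Theorem 1). It uses no leader, spanning tree, identifiers or knowledge of the network size.
- For all smooth convex costs, $O(\mathcal K)$ rounds suffice with the longer messages (Theorem 2). The rate $O(1/k^2)$ becomes $\exp(-\Omega(\sqrt{k\ln k}))$ for fixed $\chi$, uniformly in the network size (Corollary 1).
- For $\chi\ge64$, $\kappa\ge3$ and $\varepsilon\le10^{-4}$, there is a graph on which every algorithm needs $\Omega(\mathcal K)$ rounds (Theorem 3).

**TABLE I. Size-independent bounds on the number of rounds for smooth costs**

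| Algorithm | Strongly convex, small $\varepsilon$ | Convex |
|---|---|---|
| Inertial algorithms [1] | $O(\chi\sqrt\kappa\ln\frac1\varepsilon)$ | $O(\chi/\sqrt\varepsilon)$ |
| Accelerated methods [5]–[7] | $O(\sqrt{\chi\kappa}\ln\frac1\varepsilon)$ | $O(\sqrt{\chi/\varepsilon})$ |
| DVLA, one number per message | $O(\sqrt\chi\ln\kappa\ln\frac1\varepsilon)$ | $O(\sqrt\chi\ln^2\frac1\varepsilon)$ |
| DVLA, longer messages | $O(\mathcal K)$ | $O(\mathcal K)$ |
| Any algorithm, worst graph | $\Omega(\mathcal K)$ | $\Omega(\mathcal K)$ |

Earlier rates are expressed in the parameters of this article.

Section II gives the model and two subroutines. Sections III and IV treat strongly convex and convex costs. Section V proves the lower bound, and Section VI concludes.

*Notations:* For $v\in\mathbb R^n$, $\bar v$ is the mean of its entries, $\|v\|_2$ is the Euclidean norm, and $\|v\|=\|v\|_2/\sqrt n$. Thus $|\bar v|\le\|v\|$. By Markov's inequality, the fraction of indices with $|v_i|\ge a$ is at most $\|v\|/a$. The all-ones vector is $\mathbf 1$. Products of vectors and scalar functions of vectors are taken entrywise, and $h(v)=(h_i(v_i))_i$. All constants in $O$, $\Omega$ and $\Theta$ are absolute unless stated otherwise.

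## II. Graph Theory, Resource Allocation Problem and Computation Model

### A. Graph Theory

The $n$ agents are the nodes of an undirected graph with positive edge weights. Its Laplacian $L$ has eigenvalues $0=\lambda_1\le\lambda_2\le\dots\le\lambda_n$.

*Assumption 1:* The graph is connected, and the agents know numbers $0<\lambda_-\le\lambda_2$ and $\lambda_+\ge\lambda_n$ with $\chi=\lambda_+/\lambda_-\ge2$.

### B. The Problem and Its Optimality Condition

The RAP is

$$\min_{x\in\mathbb R^n}\ f(x)=\sum_{i=1}^nf_i(x_i)\qquad\text{s.t.}\quad\sum_{i=1}^nx_i=\sum_{i=1}^nd_i. \tag{2}$$

*Assumption 2:* Each $f_i$ has a derivative $g_i$ satisfying

$$\mu\le\frac{g_i(u)-g_i(v)}{u-v}\le l\qquad(u\ne v),$$

where $l>0$ and $0\le\mu\le l/3$ are known. Problem (2) has a solution, and the agents start from a feasible point $x^0$.

We write $\kappa=l/\mu\in[3,\infty]$. The conditions $\chi\ge2$ and $\kappa\ge3$ can always be met by loosening the known bounds. Let $x^*$ be the solution nearest to $x^0$, and let $R=\|x^0-x^*\|_2$.

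*Definition 1:* An *$\varepsilon$-solution* is a feasible $x$ with $f(x)-f(x^*)\le\varepsilon lR^2$.

*Lemma 1:* There is a price $p^*$ with $g_i(x_i^*)=p^*$ for all $i$. Every feasible $x$ satisfies

$$\frac1{2l}\sum_i\big(g_i(x_i)-p^*\big)^2\le f(x)-f(x^*)\le\frac l2\|x-x^*\|_2^2. \tag{3}$$

*Proof:* The first claim is the Lagrange condition. By feasibility,
$$f(x)-f(x^*)=\sum_i\big[f_i(x_i)-f_i(x_i^*)-p^*(x_i-x_i^*)\big].$$
Apply the standard lower and upper bounds for an $l$-smooth convex function to each term. □

### C. Computation Model

In one *round*, each agent makes at most $Q\ge1$ adaptive queries to its own cost. A query at $u$ returns $f_i(u)$ and $g_i(u)$. The agent then exchanges messages with its neighbors and updates its allocation. Arithmetic is exact. Our algorithms use only $g_i(u)$, and they communicate only through multiplications by $L$.

### D. Two Subroutines

*Lemma 2 (Chebyshev mixing, cf. [4]):* For $\delta\in(0,\frac12]$ there is a matrix $P$ that can be applied with $O(\sqrt\chi\ln\frac1\delta)$ multiplications by $L$ and satisfies

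$$\overline{Pv}=\bar v,\qquad\|Pv-\bar v\mathbf 1\|\le\delta\|v-a\mathbf 1\|\quad\text{for all }v\in\mathbb R^n,\ a\in\mathbb R. \tag{4}$$

*Proof:* Let $T_D$ be the Chebyshev polynomial of degree $D=\lceil\sqrt\chi\ln(2/\delta)\rceil$. The polynomial
$$T_D\Big(\frac{\lambda_++\lambda_--2\lambda}{\lambda_+-\lambda_-}\Big)\Big/T_D\Big(\frac{\lambda_++\lambda_-}{\lambda_+-\lambda_-}\Big)$$
equals $1$ at $\lambda=0$. On $[\lambda_-,\lambda_+]$ its modulus is at most $2\big(\frac{\sqrt\chi-1}{\sqrt\chi+1}\big)^D\le\delta$. Let $P$ be its value at $L$, and use $\|v-\bar v\mathbf 1\|\le\|v-a\mathbf 1\|$. □

From here to the end of Section III, let $\mu>0$ and divide the costs by $l$, so that $l=1$. Put $\Lambda=\ln\kappa>1$. The response $h_i=g_i^{-1}$ of agent $i$ to a price has difference quotients in $[1,\kappa]$.

*Lemma 3:* Given $y,p\in\mathbb R$ and $\gamma\in(0,\frac12]$, agent $i$ can compute a number

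$$\mathcal R_i^\gamma(y,p)=y+\theta\big(h_i(p)-y\big)\quad\text{with some }\theta\in[1,e^\gamma], \tag{5}$$

using at most $1+\lceil\log_2(\Lambda/\gamma)\rceil$ gradient evaluations.

*Proof:* Evaluate $a=p-g_i(y)$, and return $y$ if $a=0$. Otherwise $h_i(p)=y+e^\xi a$ for some $\xi\in[0,\Lambda]$. A trial value $\xi'$ satisfies $\xi'\ge\xi$ exactly when $a\,(g_i(y+e^{\xi'}a)-p)\ge0$. Bisect $[0,\Lambda]$ down to length at most $\gamma$, and return $y+e^{\xi'}a$ for the upper endpoint $\xi'$. □

## III. Distributed Algorithm for RAP With Strongly Convex Functions

### A. Distributed Voting Line-Search Algorithm (DVLA)

The mean mismatch between supply and demand at a common price $c$ is

$$H(c)=\frac1n\sum_ih_i(c)-\bar d.$$

It has difference quotients in $[1,\kappa]$ and vanishes at $p^*$. Hence the dual gradient step $c-e^\omega H(c)$ equals $p^*$ for some $\omega\in[-\Lambda,0]$. DVLA searches for this $\omega$ by repeatedly cutting its range into $q$ parts.

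Mixing for a time independent of $n$ need not bring all agents to the same decision. Each agent therefore votes on each trial step, and the votes are averaged.

Fix an integer $q\in[2,\kappa]$. Let $m$ be the least integer with $q^m\ge100\Lambda^2$, and set

$$\eta_j=\Lambda q^{-j},\qquad\eta=\eta_m,\qquad\Gamma=\kappa q^m,\qquad\beta=\Gamma^{-3},\qquad\delta=\Gamma^{-11}.$$

Since $100\Lambda^2\le q^m<100q\Lambda^2$, we have

$$\Gamma\ge100\kappa,\qquad\ln\Gamma=O(\Lambda),\qquad\beta\le\eta\le\tfrac1{10}q^{-m/2}\le\tfrac1{100}. \tag{6}$$

Let $P$ be given by Lemma 2, and let $\tau(w)=\min\{e^w,1\}$, a 1-Lipschitz function. The state is a pair $(x,p)$ of allocations and prices. It starts at $x^0$ and $p_i^0=g_i(x_i^0)$. One iteration maps $(x,p)$ to $(x^+,p^+)$ in three steps.

**Step 1 (allocation).** Compute

$$\pi=Pp,\qquad y=\mathcal R^\delta(x,\pi),\qquad s=P(y-x),\qquad x^+=y-s. \tag{7}$$

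For $w\in\mathbb R^n$, define $\operatorname{Vote}^\gamma(w)\in\{0,1\}^n$ by computing

$$z=\mathcal R^\gamma\big(y,\ \pi-\tau(w)s\big),\qquad u=P(z-x), \tag{8}$$

and setting entry $i$ to $1$ exactly when $s_iu_i>0$. A vote of $1$ says that the trial step appears too short.

**Step 2 (line search).** Set $w^0=-\Lambda\mathbf 1$. For $j=1,\dots,m$, compute

$$w^j=P\Big(w^{j-1}+\eta_j\sum_{a=1}^{q-1}\operatorname{Vote}^\eta\big(w^{j-1}+a\eta_j\mathbf 1\big)\Big). \tag{9}$$

The $q-1$ votes are mixed in parallel, using messages of $q-1$ numbers.

**Step 3 (price).** Compute

$$b=\operatorname{Vote}^\delta(w^m+\eta\mathbf 1),\qquad p^+=\pi-\tau(w^m+\eta b)\,s. \tag{10}$$

By (4), $\bar s=\bar y-\bar x$. So $x^+$ has the same mean as $x$, and all iterates are feasible.

### B. Convergence Analysis

Step 2 uses only the coarse accuracy $\eta$, which keeps its gradient cost low. As a result, an iteration may shrink only one of the price error and the mismatch. We therefore track their geometric mean,

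$$\varphi(c)=\sqrt{(c-p^*)H(c)},$$

and use the Lyapunov function

$$V(x,p)=\varphi(\bar p)+\frac{\|p-\bar p\mathbf 1\|+\|x-x^*\|}{\Gamma}. \tag{11}$$

We have $|c-p^*|\le\varphi(c)\le\sqrt\kappa\,|c-p^*|$. Moreover, $\varphi$ is $\kappa$-Lipschitz. Indeed, it is continuous, it is locally Lipschitz away from $p^*$, and almost everywhere
$$|\varphi'(c)|\le\frac{|H(c)|+\kappa|c-p^*|}{2\varphi(c)}\le\kappa.$$

Fix one iteration and write $V=V(x,p)$ and $c=\bar p$. Replacing $f_i(\cdot),x,p,d$ by $f_i(-\,\cdot),-x,-p,-d$ changes the signs of $\pi,y,s,z,u$ and preserves the votes and $V$. We may thus assume $c\ge p^*$. Put $\rho=c-p^*$ and $r=H(c)$, so that

$$0\le\rho\le r\le\kappa\rho\le\kappa V.$$

*Lemma 4:* The following bounds hold:

$$\max\{\|\pi-c\mathbf 1\|,\ \|y-h(c\mathbf 1)\|,\ \|s-r\mathbf 1\|\}\le\delta\Gamma^2V, \tag{12}$$

$$\|x^+-x^*\|+\|p^+-\bar p^+\mathbf 1\|\le5\kappa V. \tag{13}$$

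*Proof:* By (4) and (11), $\|\pi-c\mathbf 1\|\le\delta\Gamma V$, and so $\|h(\pi)-h(c\mathbf 1)\|\le\kappa\delta\Gamma V$. Also $\|h(c\mathbf 1)-x^*\|\le\kappa V$ and $\|x-x^*\|\le\Gamma V$. Hence $\|h(c\mathbf 1)-x\|$ and $\|h(\pi)-x\|$ are both at most $2\Gamma V$.

Now (5) gives $\|y-h(\pi)\|\le4\delta\Gamma V$ and $\|y-x\|\le3\Gamma V$. Therefore $\|y-h(c\mathbf 1)\|\le(\kappa+4)\delta\Gamma V$. As $x$ is feasible, $h(c\mathbf 1)-x$ has mean $r$, so
$$\|s-r\mathbf 1\|\le\delta\|y-x\|+\|y-h(c\mathbf 1)\|\le(\kappa+7)\delta\Gamma V.$$
This proves (12). It follows that
$$\|x^+-x^*\|\le\kappa V+r+2\delta\Gamma^2V\le3\kappa V.$$
Since $0<\tau\le1$, we also have
$$\|p^+-\bar p^+\mathbf 1\|\le\|p^+-c\mathbf 1\|\le\|\pi-c\mathbf 1\|+\|s\|\le2\kappa V.\qquad\square$$

The next lemma shows that almost all agents vote correctly unless the trial mismatch is small.

*Lemma 5:* Suppose $V<\Gamma r$. Let $\gamma\in\{\delta,\eta\}$, and let $w$ satisfy $\bar w\le0$ and $\|w-\bar w\mathbf 1\|\le\delta\Gamma^3$. Put $c'=c-e^{\bar w}r$ and $v=\operatorname{Vote}^\gamma(w)$.

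(i) If $H(c')\ge(2\gamma+\beta)r$, then $\bar v\ge1-\beta$.

(ii) If $H(c')\le-\beta r$, then $\bar v\le\beta$.

*Proof:* The three norms in (12) are at most $\delta\Gamma^3r$. Thus the trial prices $\pi'=\pi-\tau(w)s$ satisfy
$$\|\pi'-c'\mathbf 1\|\le\|\pi-c\mathbf 1\|+\|s-r\mathbf 1\|+r\|w-\bar w\mathbf 1\|\le3\delta\Gamma^3r.$$
By (5), $z_i=(1-\theta_i)y_i+\theta_ih_i(\pi_i')$ with $1\le\theta_i\le1+2\gamma\le2$. Define $\hat z_i=(1-\theta_i)h_i(c)+\theta_ih_i(c')$. Then
$$\|z-\hat z\|\le7\kappa\delta\Gamma^3r,\qquad\|\hat z-h(c\mathbf 1)\|\le2\kappa r.$$
Together with $\|h(c\mathbf 1)-x\|\le2\Gamma V$, these give $\|z-x\|\le3\Gamma^2r$.

All differences $h_i(c)-h_i(c')$ are nonnegative, and their mean is $r-H(c')$. Hence the mean of $\hat z-x$ is
$$U=H(c')-(\theta-1)\big(r-H(c')\big)\quad\text{for some }\theta\in[1,1+2\gamma].$$
So $U\ge\beta r$ in case (i), and $U\le-\beta r$ in case (ii). By (4),
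$$\|u-U\mathbf 1\|\le\delta\|z-x\|+\|z-\hat z\|\le\delta\Gamma^4r.$$
An agent that votes $0$ in case (i), or $1$ in case (ii), has $|u_i-U|\ge\beta r$ or $|s_i-r|\ge r$. The fraction of such agents is at most $\delta\Gamma^4/\beta+\delta\Gamma^3=\Gamma^{-4}+\Gamma^{-8}\le\beta$. □

*Lemma 6:* $V(x^+,p^+)\le q^{-m/4}V(x,p)$.

*Proof:* It suffices to show

$$\varphi(\bar p^+)\le\big(\sqrt{3\eta}+3q^{-m}\big)V. \tag{14}$$

Indeed, (13) and (14) give $V(x^+,p^+)\le(\sqrt{3\eta}+8q^{-m})V$. By (6), $\sqrt{3\eta}\le0.55\,q^{-m/4}$ and $8q^{-m}\le0.26\,q^{-m/4}$.

If $\Gamma r\le V$, then $|\bar p^+-p^*|\le\rho+\|s\|\le2r+\delta\Gamma^2V\le3V/\Gamma$. The Lipschitz bound on $\varphi$ gives (14). Assume from now on that $V<\Gamma r$.

*1) The line search.* Let $\omega_j$ be the mean of $w^j$. Induction in (9), using (4) and $\eta_{j-1}=q\eta_j$, gives
$$\omega_j\le-\eta_j,\qquad\|w^j-\omega_j\mathbf 1\|\le2\delta\Lambda\le\delta\Gamma^3.$$
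Hence Lemma 5 applies to every vote in (9) and (10).

Write $C(\omega)=c-e^\omega r$. Let $p^\circ\in(p^*,c)$ solve $H(p^\circ)=3\eta r$, and define $\omega^\circ<\omega^*$ by $C(\omega^\circ)=p^\circ$ and $C(\omega^*)=p^*$. Then $\omega^*=\ln(\rho/r)\in[-\Lambda,0]$. Consider a vote in (9) whose argument has mean $\omega$.

- If $\omega\le\omega^\circ$, then $H(C(\omega))\ge3\eta r$, so the mean vote is at least $1-\beta$.
- If $\omega\ge\omega^*+\kappa\beta$, then $C(\omega)\le p^*-\kappa\beta\rho\le p^*-\beta r$, so the mean vote is at most $\beta$.

Suppose that $a_1$ of the trial values $\omega_{j-1}+a\eta_j$ lie below $\omega^*+\kappa\beta$, and that $a_0$ of them are at most $\omega^\circ$. Then
$$a_0-(q-1)\beta\le\frac{\omega_j-\omega_{j-1}}{\eta_j}\le a_1+(q-1)\beta.$$
By the definitions of $a_1$ and $a_0$, this yields
$$\begin{aligned}\omega_j&\le\max\{\omega_{j-1},\ \omega^*+\kappa\beta\}+(q-1)\eta_j\beta,\\ \omega_j+\eta_j&\ge\min\{\omega_{j-1}+\eta_{j-1},\ \omega^\circ\}-(q-1)\eta_j\beta.\end{aligned}$$
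Initially $\omega_0\le\omega^*$ and $\omega_0+\eta_0=0\ge\omega^\circ$. Since $\sum_{j=1}^m(q-1)\eta_j\le\Lambda\le\kappa$, we obtain $\omega_m\le\omega^*+2\kappa\beta$ and $\omega_m+\eta\ge\omega^\circ-\kappa\beta$.

Put $c_0=C(\omega_m)$ and $c_1=C(\omega_m+\eta)$. On $(-\infty,0]$ the function $C$ is decreasing and $r$-Lipschitz, so

$$c_0\ge p^*-2\kappa\beta r,\qquad c_1\le p^\circ+\kappa\beta r,\qquad0\le c_0-c_1\le r. \tag{15}$$

*2) The last vote.* Let $\hat c=(1-\bar b)c_0+\bar bc_1$, which is the mean of the numbers $C(\omega_m+\eta b_i)$. By (10),

$$|\bar p^+-\hat c|\le\|s-r\mathbf 1\|+r\|w^m-\omega_m\mathbf 1\|\le\beta r. \tag{16}$$

We first bound $\hat c$ from above. If $H(c_1)\ge2\beta r$, Lemma 5(i) gives $\bar b\ge1-\beta$, so $\hat c\le c_1+\beta r\le p^\circ+(\kappa+1)\beta r$. Otherwise $c_1\le p^*+2\beta r$, and
$$\hat c\le c_0=c-e^{-\eta}(c-c_1)\le p^*+\eta\rho+2\beta r.$$

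We next bound $\hat c$ from below. If $H(c_1)\le-\beta r$, Lemma 5(ii) gives $\bar b\le\beta$, so $\hat c\ge c_0-\beta r\ge p^*-(2\kappa+1)\beta r$. Otherwise $\hat c\ge c_1\ge p^*-\beta r$.

With (16), these bounds place $\bar p^+$ within $3\kappa\beta r$ of the interval
$$G=\big[p^*,\ \max\{p^\circ,\ p^*+\eta\rho\}\big]\subset[p^*,c].$$
Each $c'\in G$ has $H(c')\le3\eta r$ or $c'-p^*\le\eta\rho$. In both cases $\varphi(c')\le\sqrt{3\eta\rho r}\le\sqrt{3\eta}\,V$. Therefore
$$\varphi(\bar p^+)\le\sqrt{3\eta}\,V+3\kappa^2\beta r\le\big(\sqrt{3\eta}+3\kappa^3\beta\big)V.$$
Since $\kappa^3\beta=q^{-3m}$, (14) follows. □

**Theorem 1:** Let Assumptions 1 and 2 hold with $\mu>0$, and let $q\in[2,\kappa]$ be an integer. The allocation $x^t$ after $t$ iterations of DVLA is feasible and satisfies

$$\|x^t-x^*\|_2\le\kappa\Gamma q^{-mt/4}R. \tag{17}$$

For $\varepsilon\in(0,1)$, the following bounds hold.

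(i) DVLA reaches an $\varepsilon$-solution after $O\big(\sqrt\chi\,\frac{\Lambda}{\ln q}\ln\frac\kappa\varepsilon\big)$ exchanges of messages with at most $q-1$ numbers. Each agent evaluates $O\big(\frac{\Lambda+q\ln(q\Lambda)}{\ln q}\ln\frac\kappa\varepsilon\big)$ gradients. In particular, $q=2$ and $Q=1$ give $O(\sqrt\chi\ln\kappa\ln\frac\kappa\varepsilon)$ rounds.

(ii) Let $W=Q\sqrt\chi\,\Lambda$ and $q=\max\{2,\lfloor\min\{\kappa,\sqrt W\}\rfloor\}$. Then the number of rounds is
$$O\left(\sqrt\chi\left(1+\frac{\ln\kappa}{\ln(Q\chi\ln\kappa)}\right)\ln\frac\kappa\varepsilon\right).$$

*Proof:* Since $\|p^0-p^*\mathbf 1\|\le\|x^0-x^*\|$, we have
$$V(x^0,p^0)\le(\sqrt\kappa+2/\Gamma)\|x^0-x^*\|\le\kappa\|x^0-x^*\|.$$
Lemma 6 and (11) now give (17). By (3), it suffices to perform
$$t=\left\lceil\frac{2\ln(\kappa^2\Gamma^2/\varepsilon)}{m\ln q}\right\rceil$$
iterations. As $m\ln q\le\ln\Gamma=O(\Lambda)$, we get $mt=O(\ln(\kappa/\varepsilon)/\ln q)$.

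An iteration has $2m+3$ mixing stages, each of $O(\sqrt\chi\Lambda)$ exchanges. It calls $\mathcal R^\delta$ twice, at $O(\Lambda)$ evaluations per call. It calls $\mathcal R^\eta$ exactly $m(q-1)$ times, at $1+\lceil\log_2q^m\rceil=O(\ln(q\Lambda))$ evaluations per call. This proves (i).

In (ii), $q\le2\sqrt W$ and $\Lambda\le W$, so $q\ln(q\Lambda)=O(W)$. With $Q$ evaluations per round, an iteration therefore takes $O(m\sqrt\chi\Lambda)$ rounds. Finally, $W^2\ge Q\chi\Lambda$ gives
$$\ln q\ge\tfrac12\ln\min\{\kappa,\sqrt W\}\ge\tfrac18\min\{\Lambda,\ln(Q\chi\Lambda)\},$$
which proves (ii). □

*Remark 1:* DVLA needs the same global data as the strongly convex algorithm of [1], namely $l$, $\mu$ and bounds on $\lambda_2$ and $\lambda_n$. It does not need $n$, $R$ or $\varepsilon$. The allocation is held fixed between updates, so it is feasible in every round. The points at which gradients are queried are internal variables and need not be feasible.

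## IV. Distributed Algorithm for RAP With Convex Functions

We now allow $\mu=0$ and use the standard quadratic regularization. It is inexpensive here because Theorem 1 depends on the condition number only through its logarithm.

**Theorem 2:** Let Assumptions 1 and 2 hold, and let $0<\varepsilon\le\frac13$. A deterministic algorithm with feasible iterates finds an $\varepsilon$-solution in $O(\mathcal K)$ rounds, with $\mathcal K$ given by (1). Its messages contain $O\big((Q\sqrt\chi\ln\kappa_\varepsilon)^{1/2}\big)$ numbers. With one number per message and $Q=1$, it needs $O(\sqrt\chi\ln\kappa_\varepsilon\ln\frac1\varepsilon)$ rounds.

*Proof:* If $\kappa\le1/\varepsilon$, then $\ln(\kappa/\varepsilon)\le2\ln(1/\varepsilon)$ and Theorem 1 applies. Otherwise run DVLA on
$$\tilde f_i(u)=f_i(u)+\tfrac{\varepsilon l}2(u-x_i^0)^2.$$
These costs satisfy Assumption 2 with constants $\varepsilon l$ and $(1+\varepsilon)l$, whose ratio is $1+1/\varepsilon$. Their optimal allocation $\tilde x$ satisfies
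$$f(x^*)+\tfrac{\varepsilon l}2\|\tilde x-x^0\|_2^2\le\tilde f(\tilde x)\le f(x^*)+\tfrac{\varepsilon l}2R^2.$$
In particular, $\|\tilde x-x^0\|_2\le R$. An $(\varepsilon/4)$-solution $x$ of the regularized problem therefore has
$$f(x)\le\tilde f(x)\le\tilde f(\tilde x)+\tfrac\varepsilon4(1+\varepsilon)lR^2\le f(x^*)+\varepsilon lR^2.$$
Theorem 1 gives the stated costs. □

The accuracy need not be fixed in advance.

*Corollary 1:* Under Assumptions 1 and 2 with $Q=1$ and no limit on message length, there is an algorithm whose allocation $x[k]$ after every round $k\ge1$ is feasible and satisfies

$$f(x[k])-f(x^*)\le2lR^2\exp\left(-a\min\left\{\frac k{\sqrt\chi},\ \sqrt{\frac{k\ln k}{\sqrt\chi}}\right\}\right),$$

where $a>0$ is an absolute constant.

*Proof:* For $j=1,2,\dots$, run the algorithm of Theorem 2 from $x^0$ with $\mu=0$ and $\varepsilon=\exp(-2^j)$. Hold the output of the last completed run, or $x^0$ if there is none.

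Let $\Phi(u)=u+u^2/\ln(\chi u)$. The ratio $\Phi(u)/u$ increases for $u\ge2$. Hence the first $j$ runs take at most $a'\sqrt\chi\,\Phi(2^j)$ rounds, for an absolute constant $a'\ge1$.

Put $t=k/\sqrt\chi$, $u=\min\{t,\sqrt{t\ln k}\}$ and $a=1/(6a')$. If $au<1$, the claim holds because the gap never exceeds $lR^2/2$. Otherwise $t\ge6$, so $u\ge\sqrt t$ and $\chi u\ge\sqrt k$. This gives $\Phi(u)\le3t$.

Choose $j\ge1$ with $au<2^j\le2au$. Then $a'\sqrt\chi\,\Phi(2^j)\le2aa'\sqrt\chi\,\Phi(u)\le k$. So run $j$ is complete, and the gap is at most $e^{-au}lR^2$. □

## V. Matching Lower Bound

In this section an algorithm may know the graph and all parameters, use shared random bits, and send arbitrary messages. It learns about the costs only through queries.

### A. The Graph

*Lemma 7:* Let $\chi\ge64$, $N=\lfloor\sqrt\chi/8\rfloor$, and let $J\ge1$ be an integer. There is a connected weighted graph with $\lambda_n/\lambda_2\le\chi$ and $\sigma:=n/N\in[2^J,2^{J+2}]$ that contains two sets $A,B$ of $N$ nodes each at distance $\Delta=2JN$.

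*Proof:* For each integer $j$ with $|j|<(J+1)N$, take a layer of $n_j=2^{J-\lfloor|j|/N\rfloor}$ nodes. Join every node of layer $j$ to every node of layer $j+1$ with weight $1/\max\{n_j,n_{j+1}\}$. Let $A$ consist of the layers $j\ge JN$ and $B$ of the layers $j\le-JN$. The claims on sizes and distance follow directly.

All weighted degrees lie in $[1,2]$ and are constant on layers. Thus $\lambda_n\le4$. On vectors that sum to zero in each layer, $L$ acts as multiplication by the degree, so its eigenvalues there are at least $1$.

The orthogonal complement consists of the vectors $v$ with a constant value $v_j$ on each layer $j$. Put $y_j=v_j-v_0$ and
$$X=\sum_{j\ge1}n_jy_j^2,\qquad E=\sum_{j\ge1}n_j(y_j-y_{j-1})^2.$$
Here $E$ is the contribution of the layers $j\ge0$ to $v^TLv$. For $j\ge1$ we have $\sum_{i\ge j}n_i\le2Nn_j$ and $n_j\le n_{j-1}$. Summation by parts and the Cauchy–Schwarz inequality give
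$$X=\sum_{j\ge1}\Big(\sum_{i\ge j}n_i\Big)(y_j^2-y_{j-1}^2)\le4N\sqrt{EX}.$$
So $X\le16N^2E$. Adding the same estimate for the negative layers yields $\|v-v_0\mathbf 1\|_2^2\le16N^2v^TLv$. Hence $\lambda_2\ge1/(16N^2)$, and $\lambda_n/\lambda_2\le64N^2\le\chi$. □

### B. The Lower Bound

**Theorem 3:** Let $\chi\ge64$, $\kappa\in[3,\infty]$, $0<\varepsilon\le10^{-4}$ and $Q\ge1$. There is a connected weighted graph with $\lambda_n/\lambda_2\le\chi$ for which the following holds. Suppose that, on every instance satisfying Assumption 2, an algorithm outputs an $\varepsilon$-solution after $K$ rounds with probability at least $2/3$. Then $K=\Omega(\mathcal K)$. This remains true if the costs are required to be infinitely differentiable.

*Proof:* Take $l=1$, $d=0$ and $x^0=0$. Put $\Lambda_\varepsilon=\ln\kappa_\varepsilon$ and $Z=\ln(Q\chi\Lambda_\varepsilon)$, and let $C_1$ be a sufficiently large absolute constant.

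**Case 1: $\Lambda_\varepsilon<C_1Z$.** Here $\mathcal K=O(\sqrt\chi\ln\frac1\varepsilon)$. Use Lemma 7 with $J=\lfloor\frac14\log_2\frac1\varepsilon\rfloor$, so that $\sigma\le4\varepsilon^{-1/4}$.

For $a\in\{-1,1\}$, let $f_i(u)=(u-a)^2/2$ on $A$ and $f_i(u)=u^2/2$ elsewhere. Then $x_i^*=-a/\sigma$ outside $A$, and $R^2=N(1-1/\sigma)\le N$. A feasible output $x$ has gap at least $\frac12\sum_{i\in B}(x_i+a/\sigma)^2$.

Suppose $K<\Delta$, and fix the random bits. The outputs in $B$ do not depend on $a$. For at least one sign, the last sum is therefore at least
$$\frac N{2\sigma^2}\ge\frac{N\sqrt\varepsilon}{32}>\varepsilon R^2.$$
So one of the two instances causes failure with probability at least $1/2$. Hence $K\ge\Delta=\Omega(\sqrt\chi\ln\frac1\varepsilon)$.

**Case 2: $\Lambda_\varepsilon\ge C_1Z$.** Use Lemma 7 with $J=\lfloor\frac18\log_2\kappa_\varepsilon\rfloor\ge2$. Then $4\le\sigma\le2^{2J}\le\kappa_\varepsilon^{1/4}$. We hide $p^*$ in nested intervals. The position of each interval is set by the sum of two numbers, one held by $A$ and the other by $B$.

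*1) The instances.* Fix a $C^\infty$ function $\psi$ with compact support in $(-1,1)$ such that $\psi=1$ on $[-\frac12,\frac12]$ and $\int\psi=0$. Let $C_\psi=\max|\psi'|\ge1$, and set
$$M=16NQ\Delta,\qquad\zeta=\frac1{12C_\psi M},\qquad T=\left\lfloor\frac{\ln(1/\varepsilon)}{10\ln(1/\zeta)}\right\rfloor,\qquad S=3-\frac2\sigma.$$
We have $\ln(1/\zeta)=O(Z)$ and $\ln(1/\varepsilon)\ge C_1Z$. For large $C_1$ it follows that $T\ge1$ and $T=\Omega(\ln(1/\varepsilon)/Z)$.

Draw $\alpha_t,\alpha_t'$ for $0\le t<T$ independently and uniformly from $\{1,\dots,M\}$. Define
$$c_0=0,\qquad c_{t+1}=c_t+2(\alpha_t+\alpha_t')\zeta^{t+1},\qquad I_t=(c_t-\zeta^t,\ c_t+\zeta^t).$$
Since $(4M+1)\zeta<\frac12$, the interval $I_{t+1}$ lies in the middle half of $I_t$.

For $0\le t\le T$, *instance $t$* has the responses

$$h_i(p)=\sigma\Big[p-2S\sum_{j<t}\alpha_j\zeta^{j+1}\psi\Big(\frac{p-c_j}{\zeta^j}\Big)\Big]\qquad(i\in A). \tag{18}$$

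On $B$ it has the same responses with $\alpha_j'$ in place of $\alpha_j$, and elsewhere $h_i(p)=p$. Let $f_i$ be the convex conjugate of $F_i(p)=\int_{-1}^ph_i$.

The derivative of the $j$th summand in (18) vanishes outside $I_j\setminus I_{j+1}$, and these sets are disjoint. As $2SM\zeta C_\psi\le\frac12$, we get $h_i'\in[\sigma/2,3\sigma/2]\subset[1,\kappa]$ on $A\cup B$. Thus every $f_i$ is $C^\infty$, satisfies Assumption 2, and obeys

$$g_i(h_i(p))=p,\qquad f_i(h_i(p))=p\,h_i(p)-F_i(p). \tag{19}$$

The algorithm is given instance $T$, whose mean response is
$$H(p)=S\Big[p-2\sum_{j<T}(\alpha_j+\alpha_j')\zeta^{j+1}\psi\Big(\frac{p-c_j}{\zeta^j}\Big)\Big].$$
At $p=c_T$ every factor $\psi$ equals $1$, so $p^*=c_T\in(-1,1)$. Since $|h_i(\pm1)|\le\sigma$, we have $R^2\le n\sigma^2=N\sigma^3$.

*2) Most levels cost $\Delta$ rounds.* Append a round $K+1$ in which each agent queries its output. Say that a query *hits level $t$* if it is made by an agent in $A\cup B$ and the returned derivative lies in $I_t$. Let $k_t$ be the first round with such a query, or $\infty$ if there is none. Then $1\le k_0\le\dots\le k_T$.

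For $t'\ge t$, instances $t$ and $t'$ have the same $h_i$ outside $I_t$. They also have the same $F_i$ there, because $\int\psi=0$. By (19), the same query points hit level $t$ in both instances, and all other queries receive identical answers. The two runs thus agree until the first hit of level $t$, which occurs in the same round. In particular, $k_t$ is determined by the random bits and $(\alpha_j,\alpha_j')_{j<t}$.

Fix $t<T$, condition on these data, and suppose $k_t<\infty$. We may determine $k_{t+1}$ from the run on instance $t+1$. In that run, the state at the start of round $k_t$ depends on neither $\alpha_t$ nor $\alpha_t'$. Only the costs in $B$ depend on $\alpha_t'$, and $B$ is at distance $\Delta$ from $A$. So the answers received in $A$ during rounds $k_t,\dots,k_t+\Delta-1$ do not depend on $\alpha_t'$.

There are at most $NQ\Delta$ such answers. For fixed $\alpha_t$, the $M$ possible intervals $I_{t+1}$ are disjoint and equally likely. Hence $A$ hits level $t+1$ in these rounds with probability at most $NQ\Delta/M=1/16$. The same holds for $B$, so
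$$\Pr\big(k_t<\infty\text{ and }k_{t+1}<k_t+\Delta\big)\le\tfrac18.$$
By Markov's inequality, with probability at least $3/4$ this event occurs for fewer than $T/2$ indices $t$. In that case $k_T\ge1+T\Delta/2$.

*3) The error.* Suppose $K<T\Delta/2$. With probability at least $3/4$, no query up to round $K+1$ hits level $T$. The output then satisfies $|g_i(x_i)-p^*|\ge\zeta^T$ for all $2N$ agents in $A\cup B$. If it is feasible, (3) and $\sigma\le\varepsilon^{-1/4}$ give
$$f(x)-f(x^*)\ge N\zeta^{2T}\ge N\varepsilon^{1/5}>N\varepsilon^{1/4}\ge\varepsilon N\sigma^3\ge\varepsilon R^2.$$
So some fixed instance causes failure with probability at least $3/4$, a contradiction. Therefore
$$K\ge TJN=\Omega\Big(\sqrt\chi\,\frac{\Lambda_\varepsilon}Z\ln\frac1\varepsilon\Big)=\Omega(\mathcal K).\qquad\square$$

*Remark 2:* Theorems 2 and 3 give the worst-case complexity $\Theta(\mathcal K)$ in the range of Theorem 3. If $\kappa_\varepsilon$ is at most a fixed power of $\chi$, this is of order $\sqrt\chi\ln\frac1\varepsilon$, the cost of Chebyshev averaging alone. For fixed $\chi$ and $Q$ and for $\varepsilon\le1/\kappa$, the number of rounds per digit of accuracy grows as $\ln\kappa/\ln\ln\kappa$. The graph in Theorem 3 depends on the parameters, and a particular graph may admit a faster method.

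## VI. Conclusion

For scalar RAP with smooth convex costs on a fixed undirected graph, the factors $\sqrt\kappa$ and $\varepsilon^{-1/2}$ of inertial methods can be replaced by logarithmic ones. Feasibility is kept, and no dependence on the number of agents appears. For $\chi\ge64$, $\kappa\ge3$ and $\varepsilon\le10^{-4}$, expression (1) is the worst-case round complexity up to an absolute constant when message length is unrestricted. With one number per message, our bound is within a factor $O(\ln(Q\chi\ln\kappa_\varepsilon))$ of it.

The analysis assumes exact arithmetic. We have not optimized the constants or tested the method numerically. Local capacity constraints and several coupled resources are not covered and are natural next steps.
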